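# A ceiling on the width of the distribution of covariances in two-dimensional linear networks with Gaussian couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spread of pairwise covariances is used to estimate how close cortical circuits are to instability. The estimate rests on a homogeneous network of unknown effective size, in which the spread diverges at a critical coupling $R=1$. We treat the linear model on a two-dimensional sheet of $N$ neurons. Each neuron has independent, zero-mean Gaussian couplings to of order $K$ neighbors, with a smooth, isotropic profile of finite range, and $\ln^3K\ll\ln N\le K^{1/3}$. Using an exact mapping to an Anderson model, we prove that the sheet loses stability earlier, at $1-R^2\sim\ln N/(\kappa K)$. Here $\kappa\approx0.466$ is fixed by the optimal Gagliardo–Nirenberg constant. If $1-R^2$ tends to zero but exceeds this threshold by at least a fixed factor, the correlation coefficients of nearby neurons have a Gaussian histogram of variance $\Delta^2=1/[K(1-R^2)]$. Stability thus ends at $\Delta^2\ln N=\kappa$, whatever the range and shape of the profile.

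&nbsp;

Covariances between cortical neurons are small on average but differ greatly from pair to pair. Dahmen, Diesmann, and Helias [1,2] traced this dispersion to the quenched disorder of the connections. In their theory of a homogeneous linear network, the dispersion diverges as the spectral radius of the connectivity approaches unity. A histogram of covariances then measures the distance to instability.

To read off that distance one must know the size of the network. The cortex, however, is a sheet with local connections, so Ref. [1] inserts an effective size. An extended system can also become unstable in a rare region while its bulk is still subcritical [3]. What the observed width implies for the stability of a sheet therefore needs a theory of its own.

Existing results do not settle this question. Saddle-point calculations for structured networks predict the dispersion and its spatial decay [4,5], but have no error control and do not see rare regions. The theories of covariance spectra and of nonlinear units in Refs. [6–8] concern networks without geometry. The spectral radius is known to the optimal order when all variances are comparable [9]. Bounds for sparse profiles with $K$ inputs per neuron [10,11] do not, to our knowledge, reach the scale $\ln N/K$ that turns out to matter in two dimensions.

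We here locate the instability of a large Gaussian sheet on this scale, with the exact constant, and derive the distribution of covariances on the stable side. Both results come from an exact version of the auxiliary-field mapping of Ref. [1], which retains the determinant neglected there. The constant has the same origin as the one known for the Anderson Hamiltonian with planar white noise [12] and for self-intersections of planar Brownian motion [13].

We consider the dynamics $\tau\dot x=-x+Wx+\xi$ with independent white noises of unit strength. The network is stable if all eigenvalues of $W$ have real part below one. Its integral covariances are then

$$c_{ij}=\big[(1-W)^{-1}(1-W^{\mathrm T})^{-1}\big]_{ij}.\tag{1}$$

The couplings $W_{ij}$ are independent, centered, real Gaussians with variances $S_{ij}$.

In the *sheet*, the $N=L^2$ neurons occupy the torus $(\mathbb Z/L\mathbb Z)^2$, and

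$$S=R^2P,\qquad P_{ij}=p(i-j),\qquad p(v)=\frac{w(v/h)}{\sum_{v'}w(v'/h)}.$$

The profile $w\ge0$ is fixed, smooth, radially symmetric, and supported in the unit disc, with $w(0)>0$. We put $a^2=\sum_vp(v)v_1^2$ and measure the number of inputs by $K=2\pi a^2$, which is of order $h^2$. All limits are taken as

$$K\to\infty,\qquad \ln^3K\ll\ln N\le K^{1/3}.\tag{2}$$

Let $Q$ be the positive, radial, decaying solution of $\nabla^2Q-Q+Q^3=0$ in the plane. It satisfies $\int Q^2=\int|\nabla Q|^2=\frac12\int Q^4\approx11.70$, and every $f\in H^1(\mathbb R^2)$ obeys [14]

$$\int f^4\le\frac{2}{\int Q^2}\int f^2\int|\nabla f|^2.\tag{3}$$

We define

$$\kappa=\frac1{8\pi}\int Q^2\approx0.466,\qquad\varepsilon=1-R^2,\qquad\varepsilon_c=\frac{\ln N}{\kappa K},\qquad\Delta^2=\frac1{K\varepsilon}.$$

**Theorem 1 (instability).** *For the sheet in the limit (2), let $\lambda$ be either the spectral radius $\rho(W)$ or the largest real part of an eigenvalue. Then, in probability,*

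$$\lambda^2/R^2=1+(1+o(1))\,\varepsilon_c.$$

*In particular, for $R<1$ the probability of stability tends to one if $\limsup\Delta^2\ln N<\kappa$, and to zero if $\liminf\Delta^2\ln N>\kappa$.*

**Theorem 2 (covariances).** *For the sheet in the limit (2), assume $0<\varepsilon\to0$ and $\limsup\Delta^2\ln N<\kappa$. Put $d=a/\sqrt{2\varepsilon}$, and let $r\ne0$ be a displacement with $|r|/d\to y\in[0,\infty)$. Then the empirical distribution over $i$ of $\varepsilon c_{ii}$ converges to the point mass at one. That of $\varepsilon c_{i,i+r}/\Delta$ converges to the centered Gaussian law of variance*

$$\psi(y)=\int_0^\infty e^{-t-y^2/(4t)}\,dt.$$

*Both limits hold weakly, in probability.*

Since $\psi(0)=1$, the number $\Delta$ is observable in a single network. It is the width of the histogram of correlation coefficients at distances small compared with $d$.

Below, $\langle\cdot\rangle$ averages over all Gaussian variables, and $\mathbb E$ averages over random walks. Constants $C$ depend only on $w$ and on fixed parameters, and may change from line to line. We take $K$ large, omit integer parts, and write whp for "with probability tending to one".

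We begin with the mapping, which holds for any $N$ and any variances $S$. The zero-frequency activity is $X=(1-W)^{-1}\xi$, where $\xi$ is now a standard Gaussian vector. Given $W$, its covariance is (1). We assign to each neuron an independent standard Gaussian auxiliary field $z_i$ and set $Z=\mathrm{diag}(z_i^2)$. If $\rho(SZ)<1$, we define

$$u=(1-SZ)^{-1}\mathbf 1,\qquad X_i^*=z_i\sqrt{u_i},$$

where $\mathbf 1$ is the vector of ones.

**Theorem 3 (exact mapping).** *For every variance matrix $S$ and every bounded measurable $f$,*

$$\big\langle\operatorname{sgn}\det(1-W)\,f(X)\big\rangle=\big\langle1_{\{\rho(SZ)<1\}}\,f(X^*)\big\rangle.\tag{4}$$

*Consequently, for every $\lambda>0$,*

$$\Pr[\det(\lambda-W)<0]=\tfrac12\Pr[\rho(SZ)\ge\lambda^2].\tag{5}$$

Counting solutions with the sign of a determinant is a classical device [15]. Related tools have been applied to non-Hermitian matrices in Refs. [16,17].

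*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The substitution $\xi=(1-W)x$ turns the left side of (4) into

$$\int dx\,f(x)\,\Big\langle\det(1-W)\prod_i\varphi\big(x_i-(Wx)_i\big)\Big\rangle.$$

The quantity in brackets is the Jacobian determinant of the map with components $\Phi(x_i-(Wx)_i)$. The rows of this Jacobian are independent, so its mean determinant is the Jacobian determinant of the averaged map. That map is

$$\big\langle\Phi(x_i-(Wx)_i)\big\rangle=\Phi(z_i(x)),\qquad z_i(x)=\frac{x_i}{\sqrt{u_i}},\qquad u_i=1+\sum_jS_{ij}x_j^2.$$

The positive vector $u$ satisfies $u=\mathbf 1+SZu$, which forces $\rho(SZ)<1$. Conversely, $z\mapsto X^*$ is a smooth inverse on $\{\rho(SZ)<1\}$. Hence $x\mapsto z(x)$ is a diffeomorphism onto this set. Its Jacobian determinant equals one at the origin and is therefore positive everywhere. Changing variables to $z$ gives (4). Taking $f=1$ and replacing $W$ by $W/\lambda$ gives (5). ∎

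The matrix $SZ$ describes a random walk in a random potential, that is, an Anderson model. To expand it in walks, let $\chi=(\chi_0,\dots,\chi_k)$ be a path and write $S_\chi=\prod_tS_{\chi_{t-1}\chi_t}$, and likewise $W_\chi$. For a family of paths, let $\ell_v$ count all visits to $v$, including starting points, and put

$$\omega=\Big\langle\prod_vz_v^{2\ell_v}\Big\rangle=\prod_v(2\ell_v-1)!!.$$

As formal power series in the variables $S_{ij}$,

$$\big\langle X_{i_1}^2\cdots X_{i_n}^2\big\rangle=\sum_{\chi^1,\dots,\chi^n}S_{\chi^1}\cdots S_{\chi^n}\,\omega,\tag{6}$$

where the paths start at $i_1,\dots,i_n$.

To justify (6), fix $N$ and replace $W$ by $tW$. Apply (4) to a polynomial multiplied by the indicator of $|x|\le1/t$. Except on an event of probability smaller than every power of $t$, all Gaussian variables are bounded by $t^{-1/4}$. For small $t$ the sign and the indicators then equal one. The series for $X$ and $X^*$ converge, with Taylor remainders bounded by the next power of $t$ times a polynomial in the Gaussians. Both sides thus have asymptotic expansions as $t\to0$. Their coefficients agree for all $S$, and hence monomial by monomial.

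Equation (6) also gives the cumulants of the covariances. Order the points of the paths by listing the starting points first and then the others, path by path. For a non-starting point $t$, let $\nu_t$ be the number of earlier points at the same site. If $n_v$ paths start at $v$, then

$$\omega=\prod_v(2n_v-1)!!\;\prod_t(1+2\nu_t).\tag{7}$$

Each term in the expansion of the last product is a set of *links*: certain points each choose one earlier point at the same site, and each link carries a factor two. Let $\omega^{\mathrm c}$ be the sum of those terms whose links connect all $n$ paths.

For a vector $\alpha$, put $c_\alpha=\sum_{ij}\alpha_i\alpha_jc_{ij}$, so that $\langle(\alpha\cdot X)^{2n}\rangle=(2n-1)!!\,\langle c_\alpha^n\rangle$. Only monomials even in each $X_v$ contribute, because the law of $W$ is unchanged by flipping the signs of row $v$ and column $v$. Moreover,

$$\frac{(2n)!}{\prod_v(2n_v)!}\prod_v(2n_v-1)!!=(2n-1)!!\,\frac{n!}{\prod_vn_v!}.$$

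Therefore $\langle c_\alpha^n\rangle$ is the sum over $n$ paths of $\prod_t(1+2\nu_t)$, with a weight $\alpha_{\chi_0}^2S_\chi$ for each path. This sum factorizes over connected components. The $n$-th cumulant is thus the formal series

$$\mathrm{cum}_n(c_\alpha)=\sum_{\chi^1,\dots,\chi^n}\omega^{\mathrm c}\prod_{j=1}^n\alpha_{\chi_0^j}^2S_{\chi^j}.\tag{8}$$

We will repeatedly use *Wick positivity*. Moments and joint cumulants of monomials in $W$ are sums over pairings, so they are nonnegative, and dropping monomials can only decrease them.

We now return to the sheet. Paths whose length is polynomial in $K$ do not wind around the torus, so we may compute on $\mathbb Z^2$. On $[-\pi,\pi]^2$ the Fourier transform of $p$ satisfies

$$\hat p(q)=1-\tfrac12a^2|q|^2+O(a^4|q|^4),\qquad|\hat p(q)|\le(1+a^2|q|^2/C)^{-2}.\tag{9}$$

For small $a|q|$ this is Taylor's theorem. For intermediate values it follows from convergence to the Fourier transform of $w$, and for large values from summation by parts. In particular, $(P^k)_{ij}\le C/(Kk)$ for $k\ge1$.

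Consider a fixed number of independent walks with step law $p$ and $k\le K$ steps in total. Whatever the past, the expected number of future visits to a given site is at most $C\ln K/K$. Summing over the earlier end of a link, the conditional expectation of $\sum_{t>t'}2\nu_t$, given the points up to $t'$, is at most $q_k=C(k+1)\ln K/K$. Conditioning successively, as in Khas'minskii's lemma [18], yields

$$\mathbb E[\text{sum of the terms with }j\text{ links}]\le q_k^{\,j}.\tag{10}$$

Choose $k_0=K/(C\ln K)$ so that $q_{k_0}\le1/2$ for one walk. By (6) and Wick positivity, $\langle\|e_i^{\mathrm T}W^k\|_2^2\rangle\le2R^{2k}$ for $k\le k_0$. This row has at most $K^3/2$ nonzero entries, so

$$\big\langle\|e_i^{\mathrm T}W^k\|_1^2\big\rangle\le K^3R^{2k}\qquad(k\le k_0).\tag{11}$$

The constant $\kappa$ enters through rare configurations of the auxiliary fields. Fix $\delta\in(0,1)$ and set

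$$\sigma=1/\ln^2K,\qquad T=K^{9/20},\qquad U=K^{2/5}.$$

A *disc* always has radius $h$ and is centered at a site. Given a disc $\mathcal D$ and a set $\Lambda\subset\mathbb Z^2$ of at most $K^4$ sites, let $\tilde Z$ be diagonal with entries $\tilde Z_v=e^{\sigma1_{\mathcal D}(v)}z_v^2\,1_\Lambda(v)$.

**Lemma 1.** *There is a constant $C_0$ such that, for $C_0\ln^2K\le K\eta\le T$,*

$$\Pr\Big[\rho(P\tilde Z)>1+\eta,\ \max_\Lambda z_v^2\le T\Big]\le e^{-(1-\delta/2)\kappa K\eta},\tag{12}$$

*and, on the torus of side $K^{14}$,*

$$\Pr[\rho(PZ)>1+\eta]\ge e^{-(1+\delta/2)\kappa K\eta}.\tag{13}$$

*Proof of (12).* Let $P_+$ have Fourier multiplier $\max(\hat p,0)$. Set $\Gamma=P_+(1+\eta-P_+)^{-1}$ and $b_v=\Gamma^{1/2}e_v$. By (9), $\|\Gamma\|\le1/\eta$ and $\|b_v\|^2\le C\ln K/K$. We first show that

$$\sup_{\|g\|_2=1}\ \sum_v(b_v\cdot g)^4\le\frac{1+o(1)}{4\kappa K\eta}.\tag{14}$$

Split $\Gamma^{1/2}g$ in frequency at $a|q|=\theta$, with $\theta$ small and fixed. The low-frequency part extends to a band-limited function $f$ on the plane, and (9) gives

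$$\eta\int f^2+\frac{a^2}2\int|\nabla f|^2\le1+C\theta^2.$$

The spectrum of $f^4$ lies in $|q|<2\pi$, so $\sum_vf(v)^4=\int f^4$. By (3) and the inequality of arithmetic and geometric means, this is at most

$$\frac{1+C\theta^2}{\eta a^2\int Q^2}=\frac{1+C\theta^2}{4\kappa K\eta}.$$

By (9), the high-frequency part has squared $\ell^2$ norm at most $C_\theta$ and squared supremum at most $C_\theta/K$. The sum of its fourth powers is thus $O(1/K)=o(1/(K\eta))$. The triangle inequality in $\ell^4$ and the limit $\theta\to0$ prove (14).

By the Perron–Frobenius theorem and $P\le P_+$, the number $\rho(P\tilde Z)$ is at most the top eigenvalue of $P_+^{1/2}\tilde ZP_+^{1/2}$. If it exceeds $1+\eta$, then $\sum_{v\in\Lambda}(\tilde Z_v-1)b_vb_v^{\mathrm T}$ has an eigenvalue above one. Define

$$y_v=e^{\sigma1_{\mathcal D}(v)}\big(\min(z_v^2,T)-\langle\min(z_v^2,T)\rangle\big).$$

These variables are independent and centered, with variance at most $2+o(1)$. On the event in (12) we have $\tilde Z_v-1\le y_v+2\sigma1_{\mathcal D}(v)$. The last term contributes at most $2\sigma\sum_{\mathcal D}\|b_v\|^2=o(1)$. The event therefore implies

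$$\Xi:=\sup_g\sum_{v\in\Lambda}y_v(b_v\cdot g)^2\ge1-o(1),$$

where $g$ runs over unit vectors in the span of the $b_v$, $v\in\Lambda$. Each summand is bounded in modulus by $B=CT\ln K/K$.

We use two standard inequalities. For a sum of independent, centered, symmetric matrices of dimension $J$ and norm at most $B$, the mean top eigenvalue is at most $\sqrt{2\mathsf v\ln J}+\frac13B\ln J$ [19]. Here $\mathsf v$ is the norm of the sum of their mean squares. In our case $J\le K^4$ and $\mathsf v\le C\ln K/(K\eta)$, so $\langle\Xi\rangle\le\delta/10$ if $C_0$ is large.

Next, a supremum of sums of independent centered terms bounded by $B$ satisfies [20]

$$\Pr[\Xi\ge\langle\Xi\rangle+t]\le\exp\Big(-\frac{t^2}{2\Sigma^2+4B\langle\Xi\rangle+3Bt}\Big),$$

where $\Sigma^2$ bounds the variance of each sum. By (14) we can take $2\Sigma^2=(1+o(1))/(\kappa K\eta)$. Also $BK\eta\le CT^2\ln K/K\to0$. The choice $t=1-\delta/8$ gives (12). ∎

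*Proof of (13).* By cutting off $Q$ and $(1+\delta/10)Q^2$, we find smooth, compactly supported $F$ and $V\ge0$ with

$$\int VF^2>\int\big(F^2+|\nabla F|^2\big),\qquad\int V^2\le2(1+\delta/4)\int Q^2.$$

Let $d_\eta=a/\sqrt{2\eta}$, $f_v=F(v/d_\eta)$, and $V_v=\eta V(v/d_\eta)$. Change the variance of $z_v$ to $1+V_v$. The relative entropy of the new law is

$$H=\tfrac12\sum_v\big(V_v-\ln(1+V_v)\big)\le(1+\delta/4+o(1))\,\kappa K\eta.$$

Testing $Z^{1/2}PZ^{1/2}$ on $Z^{1/2}f$ shows that $\rho(PZ)>1+\eta$ whenever

$$\Psi=Zf\cdot PZf-(1+\eta)\,f\cdot Zf$$

is positive. With $g_v=(1+V_v)f_v$, the mean of $\Psi$ under the new law is at least

$$\sum_v(V_v-\eta)f_vg_v-g\cdot(1-P)g=\eta d_\eta^2\Big[\int\big((V-1)F^2-|\nabla F|^2\big)+o(1)\Big].$$

Its variance is at most $Cd_\eta^2$, since $f$ is bounded and supported on $Cd_\eta^2$ sites and $P$ is stochastic. The ratio of the variance to the squared mean is $O(1/(K\eta))\to0$. So $\Psi>0$ has probability $\pi_0=1-o(1)$ under the new law. By the entropy inequality, its original probability is at least $\exp[-(H+\ln2)/\pi_0]$. ∎

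To transfer (12) to $W$ we need paths of length up to $k_1=(1-\delta)\kappa K$. At this length, paths that linger within a few connection ranges can dominate the moments. We remove them by a first-passage decomposition, in the spirit of the tangle-free expansion of Ref. [21]. Let $\ell(\mathcal D)$ be the number of visits to $\mathcal D$. Let $\mathcal L$ be the event that a walk visits every disc at most $U+1$ times.

**Lemma 2.** *For a walk of $k\le k_1$ steps and any disc $\mathcal D$,*

$$\mathbb E\big[\omega\,e^{\sigma\ell(\mathcal D)}1_{\mathcal L}\big]\le e^{C\ln^2K}.$$

*Proof.* Let $\Lambda$ be the set of sites that the walk can reach. The left side equals $\langle Y\rangle$, where

$$Y=\mathbb E\Big[1_{\mathcal L}\prod_{t=0}^k\tilde Z_{\chi_t}\Big]\le\rho(P\tilde Z)^k\sum_v\tilde Z_v.$$

The bound holds because $\tilde Z^{1/2}P\tilde Z^{1/2}$ is symmetric with norm $\rho(P\tilde Z)$. Let $\Omega$ be the event that $\max_\Lambda z_v^2\le T$ and $\rho(P\tilde Z)\le1+T/K$. Integrating (12) gives

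$$\langle Y1_\Omega\rangle\le K^C\Big(e^{C_0\ln^2K}+k_1\int_0^{T/K}e^{-\delta\kappa K\eta/2}\,d\eta\Big)\le e^{C\ln^2K}.$$

By (12) and the Gaussian tail, $\Pr[\Omega^{\mathrm c}]\le e^{-T/C}$.

The second moment $\langle Y^2\rangle$ is an expectation over two walks that both obey $\mathcal L$. As long as the past obeys this constraint, at most $2(U+1)$ earlier points are within reach of the next step. The next factor in (7) then has conditional mean at most $1+CU/K$. Hence

$$\langle Y^2\rangle\le3e^{2\sigma(U+1)}(1+CU/K)^{2k}\le e^{CU}.$$

Since $U\ll T$, the Cauchy–Schwarz inequality gives $\langle Y1_{\Omega^{\mathrm c}}\rangle\le1$. ∎

*Proof of Theorem 1, upper bound.* By scaling we may take $R=1$. Call a path *light* if it visits every disc at most $U$ times. Let $(F_k)_{ij}$ be the sum of $W_\gamma$ over light paths $\gamma$ of length $k$ from $i$ to $j$. Let $(H_k)_{ij}$ be the sum over paths that cease to be light at their last step. Then

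$$W^k=F_k+\sum_{t=1}^kH_tW^{k-t}.\tag{15}$$

For $n=1$, the left side of (6) is the sum of $\langle W_\gamma W_{\gamma'}\rangle$ over pairs of paths from $i$ with a common endpoint. We compare the two sides monomial by monomial. A path $\chi$ that produces the same monomial as $(\gamma,\gamma')$ uses each edge half as often as the pair does. Its visits are therefore

$$\ell_v(\chi)=\tfrac12\big(\ell_v(\gamma)+\ell_v(\gamma')\big).$$

If both paths occur in $F_k$, then $\chi$ obeys $\mathcal L$. If both occur in $H_k$, then $\chi$ obeys $\mathcal L$ and visits one of at most $K^4$ discs at least $U/2$ times. Wick positivity and Lemma 2 now bound the Frobenius norms for $k\le k_1$:

$$\langle\|F_k\|_{\mathrm F}^2\rangle\le Ne^{C\ln^2K},\qquad\langle\|H_k\|_{\mathrm F}^2\rangle\le Ne^{C\ln^2K-\sigma U/2}.$$

By (2), $\ln^2K\ll\ln N\ll\sigma U$. So whp $\max_k\|F_k\|^2\le N^{1+\delta}/4$ and $\sum_k\|H_k\|\le1/2$. Induction in (15), with $R$ restored, gives whp

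$$\|W^k\|^2\le N^{1+\delta}R^{2k}\qquad(k\le k_1).\tag{16}$$

Taking $k=k_1$ yields $\rho(W)^2/R^2\le\exp[\varepsilon_c(1+\delta)/(1-\delta)]$, and $\delta$ is arbitrary. ∎

*Proof of Theorem 1, lower bound.* Take $R=1$ and set

$$\eta=(1-\delta)\varepsilon_c,\qquad M=\tfrac12(1+W),\qquad e^\beta=\tfrac12\big(1+\sqrt{1+\eta}\big).$$

Then $\beta\sim\eta/4$, $k_0\beta\gg\ln K$, and $Kk_0\beta\gg\ln N$. Primes refer to the small torus of side $K^{14}$, which has $N'=K^{28}$ sites. By (5) and (13), $M'$ has a real eigenvalue above $e^\beta$ with probability at least $\frac12N^{-1+\delta/2}$. An eigenvalue is not a local quantity, so we first convert this event into a local one.

Call a site $i$ *bad* if $\|e_i^{\mathrm T}M'^{k_0}\|_1>e^{k_0\beta/2}$. By (11) and Minkowski's inequality, this has probability at most $K^3e^{-k_0\beta}$. Sites more than $2k_0h$ apart are bad independently. The probability of finding $K$ bad sites with such separations is at most $(N'K^3e^{-k_0\beta})^K\le N^{-2}$. The probability that some $|W'_{ij}|$ exceeds one is also at most $N^{-2}$. We exclude both events.

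Put $A=M'^{Kk_0}$ and $\theta=e^{Kk_0\beta/2}$. A row of $A$ has $\ell^1$ norm at most $\theta$ unless it lies within distance $Kk_0h$ of a bad site. There are at most $K^7$ exceptional rows, each of norm at most $(CK)^{Kk_0}\le2^{K^3}$. Write $\det(1-\zeta A)=\sum_j(-\zeta)^jE_j$. Hadamard's inequality for the principal minors gives

$$|E_j|\le(N'\theta)^j\,2^{K^{10}}\le\Theta^j\quad\text{for }j>K^{10},\qquad\Theta=\tfrac13e^{Kk_0\beta}.$$

Suppose that $|\operatorname{tr}A^j|\le\Theta^j$ for all $j\le K^{10}$. Newton's identities then give $|E_j|\le\Theta^j$ for these $j$ as well. The determinant has no zero in $|\zeta|<1/(2\Theta)$, so $\rho(A)\le2\Theta$. This rules out an eigenvalue of $M'$ above $e^\beta$.

On our event one of these traces is therefore large. By a union bound and translation invariance, there is a deterministic $j\le K^{10}$ such that, with $k=jKk_0$,

$$\Pr\big[|(M'^k)_{00}|\ge\Theta^j/N'\big]\ge N^{-1+\delta/3}.$$

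This event involves only couplings within distance $kh\ll K^{14}$ of the origin. The large torus contains $N/K^C$ independent copies of it. Hence whp

$$\max_i|(M^k)_{ii}|\ge\Theta^j/N'=e^{(1-o(1))k\beta}.\tag{17}$$

It remains to show that this growth is not merely transient. We use a fractional moment, following Ref. [22]. Let $g_i(\zeta)=[(\zeta-M)^{-1}]_{ii}$. By the Schur complement formula, $1/g_i(\zeta)+W_{ii}/2$ is independent of $W_{ii}$. The density of $W_{ii}$ is at most $C\sqrt K$, so $\langle|g_i(\zeta)|^{1/2}\rangle\le CK^{1/4}$. Thus whp

$$\sum_i\int_{|\zeta|\le3}|g_i(\zeta)|^{1/2}\,d^2\zeta\le NK.$$

By the upper bound, whp $\rho(M)\le2$. Since $|g_i|^{1/2}$ is subharmonic off the spectrum, $|g_i|\le N^3$ on the circle $|\zeta|=\rho(M)+K^{-2}$. Cauchy's formula gives

$$|(M^k)_{ii}|\le N^3\big(\rho(M)+K^{-2}\big)^{k+1}.$$

Because $k\beta\gg\ln N$, comparison with (17) yields $\rho(M)\ge1+(1-o(1))\eta/4$. So $W$ has an eigenvalue $\mu$ with

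$$1+2\operatorname{Re}\mu+|\mu|^2\ge4+(2-o(1))\eta.$$

The upper bound gives $|\mu|^2\le1+(1+o(1))\varepsilon_c$. It follows that $\operatorname{Re}\mu\ge1+(1-2\delta-o(1))\varepsilon_c/2$, and $\delta$ is arbitrary. ∎

*Proof of Theorem 2.* The assumptions imply $\Delta^2\ln^3K\to0$. Let $m=100\ln K/\varepsilon$, which is $o(K/\ln K)$. We first study the truncations

$$\hat G=\sum_{k\le m}W^k,\qquad\hat c=\hat G\hat G^{\mathrm T}.$$

Write $[\,\cdot\,]_k$ for the part of a formal series of degree $k$ in $S$. For $k=O(m)$ we have $q_k=o(1)$. Connecting $n$ paths takes at least $n-1$ links. For $\alpha=e_i$ or $\alpha=e_i+e_j$, Eqs. (8) and (10) thus give

$$[\mathrm{cum}_n(c_\alpha)]_k\le CR^{2k}(k+1)^{n-1}q_k^{\,n-1}.$$

Summing over $k\le nm$ and using Wick positivity, we obtain for all $i,j$ and fixed $n$

$$0\le\mathrm{cum}_n(\varepsilon\hat c_{ij})\le C(\Delta^2\ln K)^{n-1}.\tag{18}$$

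Also $[\langle c_{ii}\rangle]_k=R^{2k}(1+O(q_k))$. The truncation retains all terms with $k\le m/2$, and $R^m\le K^{-50}$. Hence $\langle\varepsilon\hat c_{ii}\rangle\to1$, and (18) shows that $\varepsilon\hat c_{ii}\to1$ in probability.

For $i\ne j$, the law of $\hat c_{ij}$ is symmetric by the sign flip used above. By (18), the even cumulants of $\varepsilon\hat c_{ij}/\Delta$ of order $n\ge4$ are $O(\Delta^{n-2}\ln^{n-1}K)$, which tends to zero. Only the variance remains to be found.

The expected number of coincidences of two walks from $i$ and $j$, summed over all divisions of $k$ steps between them, is

$$I_k=\sum_{s+t+s'+t'=k}(P^{s+t})_{ij}.$$

Take $n=2$ in (8) and extract the coefficient of $\alpha_i^2\alpha_j^2$. Separating the terms with one link, we find from (10)

$$\big[2\langle c_{ij}^2\rangle+\mathrm{Cov}(c_{ii},c_{jj})\big]_k=R^{2k}\big(2I_k+O((k+1)q_k^2)\big).$$

The covariance term is nonnegative, so this bounds $[\langle c_{ij}^2\rangle]_k$ from above.

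For a matching lower bound, write $c_{ij}^2=\sum_{v,v'}G_{iv}G_{jv}G_{iv'}G_{jv'}$ with $G=(1-W)^{-1}$. Choose the powers $s+s'$, $t+s'$, $s+t'$, and $t+t'$ of $W$ in the four factors. Pair the first $s$ steps of the two paths from $i$, and the first $t$ steps of the two paths from $j$. Pair the remaining steps of the two paths to $v$, and likewise those to $v'$. This Wick pairing contributes $R^{2k}(P^{s+t})_{ij}$, and different quadruples give different pairings. Therefore

$$[\langle c_{ij}^2\rangle]_k=R^{2k}\big(I_k+O((k+1)q_k^2)\big).$$

By Wick positivity, $\langle\hat c_{ij}^2\rangle$ lies between the sums of these terms over $k\le m/2$ and over $k\le2m$. With the inverse taken on $\mathbb Z^2$, this gives

$$\varepsilon^2\langle\hat c_{ij}^2\rangle=[(1-S)^{-2}]_{ij}+O(\Delta^4\ln^2K+K^{-20}).$$

The error is $o(\Delta^2)$. For $j=i+r$, the main term is the Fourier coefficient of $(1-R^2\hat p)^{-2}-1$ at $r$. By (9), the region $a|q|>1$ contributes $O(1/K)=o(\Delta^2)$. In the remaining region we rescale $q$ by $d$ and use dominated convergence:

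$$[(1-S)^{-2}]_{i,i+r}=\frac1{\varepsilon^2d^2}\int\frac{d^2q}{(2\pi)^2}\frac{e^{\mathrm iq\cdot r/d}}{(1+|q|^2)^2}+o(\Delta^2)=\Delta^2\big(\psi(y)+o(1)\big).$$

By the method of moments, $\varepsilon\hat c_{i,i+r}/\Delta$ converges to the stated Gaussian law. Each of these $N$ identically distributed variables is independent of all but $K^C$ others. Empirical averages of bounded test functions thus have variance $O(K^C/N)$. The same holds for $\hat c_{ii}$, which proves the theorem for $\hat c$.

Finally we remove the truncation. Call $i$ *typical* if $\|e_v^{\mathrm T}W^k\|_1\le K^{10}R^k$ for all $k\le m$ and all $v$ within distance $K^3$ of $i$. By (11), whp all but $o(N)$ neurons are typical. For typical $i$ and $m<k\le K^2$,

$$\|e_i^{\mathrm T}W^k\|_1\le K^{10}\big(K^{10}R^m\big)^{\lfloor k/m\rfloor}\le K^{-30}.$$

Since $\liminf\varepsilon/\varepsilon_c>1$, Eq. (16) with small $\delta$ gives whp $\|W^{k_1}\|\le N^{-1/C}$ and $\|W^k\|\le N$ for $k\le k_1$. Hence $\sum_{k>K^2}\|W^k\|\le1/N$. Typical rows of $G-\hat G$ therefore have Euclidean norm at most $2K^{-28}$, and those of $\hat G$ at most $K^{11}$. For typical $i$ and $j$ we obtain $|c_{ij}-\hat c_{ij}|\le K^{-16}=o(\Delta/\varepsilon)$, so the empirical distributions have the same limits. ∎

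These results change how the width should be read. Close to instability, the estimate of Ref. [1] is $\varepsilon\approx(N_{\mathrm{eff}}\Delta^2)^{-1/2}$. By Theorem 2, it is correct for a sheet only if $N_{\mathrm{eff}}\sim K/\varepsilon=4\pi d^2$. The effective size thus depends on the very quantity that is to be inferred. The two theorems give instead

$$\frac{\varepsilon_c}{\varepsilon}=\frac{\Delta^2\ln N}{\kappa}.\tag{19}$$

The right side contains neither the range nor the shape of the connectivity, and the size of the sheet enters only through its logarithm. As the coupling grows, the width rises to $\sqrt{\kappa/\ln N}$. At that point a rare patch becomes unstable, while typical pairs of neurons are still weakly correlated.

The moments reported in Ref. [1] for macaque motor cortex correspond to $\Delta^2=7.89/16.16^2\approx0.03$. Taken at face value, this width reaches the ceiling at $\ln N\approx15$, a sheet of several million neurons. The comparison is only indicative. In cortex $\ln N$ is a small multiple of $\ln K$, which lies outside the limit (2), and the measured width includes sampling noise and an average over distances.

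We make no claim inside the window $\Delta^2\ln N=\kappa+o(1)$, or for nonlinear units, non-Gaussian weights, or a nonzero mean coupling. Theorem 3 and the cumulant formula (8), however, hold at every size and for every variance profile. They offer an exact starting point for smaller sheets and for networks with layers and cell types.
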